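# THE OPTIMAL RATE OF HYBRID EXTRAGRADIENT SWEEPS WITH GRADIENT DATA IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Deepho's hybrid extragradient scheme seeks a common solution of a split variational inclusion, a general system of variational inequalities and a fixed point problem. Each iteration contains a sweep of six forward and resolvent steps in a fixed order. We consider all deterministic methods that start this sweep at points of their choice and see every intermediate vector. Suppose that the data are gradients or subdifferentials of convex functions, the Hilbert space is infinite dimensional, and a solution lies within distance $R$ of the starting point. We prove that the best worst-case residual after $N$ sweeps has exact order $R(\log N)^3/N$. For sweeps of projections onto $m\ge3$ intersecting convex sets, the corresponding order is $R(\log N)^{m-2}/N$. The logarithms are the price of the fixed order, since separate access to these projections gives $R/N$.

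**MSC:** 47H09; 47J25; 68Q25; 90C25

**Keywords:** hybrid extragradient method; split variational inclusion; lower complexity bound; cyclic projections

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces and $P_C$ is the projection onto a nonempty closed convex set $C\subseteq H_1$. Let $A:H_1\to H_2$ be bounded and linear, with $L=\|A\|^2>0$. Let $B_i$ be maximal monotone on $H_i$, with resolvent $J^{B_i}_\lambda=(I+\lambda B_i)^{-1}$, $\lambda>0$. The split variational inclusion problem [1, 2] asks for a point of
$$\bar\Gamma=\{x\in H_1:0\in B_1x,\ 0\in B_2(Ax)\}.$$

Let $D_i$ be $\eta_i$-inverse strongly monotone and $\mu_i\in(0,2\eta_i)$, $i=1,2$. Ceng, Wang and Yao [3] reduced the associated general system of variational inequalities to finding a point of
$$\mathcal G=Fix(G),\qquad G=P_C(I-\mu_1D_1)P_C(I-\mu_2D_2).$$

Given also a $k$-strict pseudocontraction $S$, put $\Omega=Fix(S)\cap\bar\Gamma\cap\mathcal G$. For $\xi\in(0,1/L)$ and $x_0\in C$, Deepho [4] studied the scheme
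$$\begin{cases}z_n=J_\lambda^{B_1}(x_n+\xi A^*(J^{B_2}_\lambda-I)Ax_n),\\ y_n=\alpha_nKx_n+(1-\alpha_n)Gz_n,\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n.\end{cases}\tag{1.1}$$

**Theorem D** [4] Suppose that $\Omega\ne\emptyset$, that $S$ and $K$ map $C$ into itself, and that $K$ is a contraction with constant less than $1/2$. Under control conditions (i)–(iv) of [4, Theorem 3.1], strong convergence of $x_n$ to $\bar x=P_\Omega K\bar x$ is equivalent to $\|y_n-z_n\|\to0$.

This theorem gives no rate. We ask how quickly any method built on the same computation can reduce the residuals of the three problems.

A *sweep* from $x\in H_1$ returns all six vectors
$$\begin{aligned}x^1&=x+\xi A^*(J_\lambda^{B_2}-I)Ax,& z=x^2&=J^{B_1}_\lambda x^1,\\ x^3&=x^2-\mu_2D_2x^2,& x^4&=P_Cx^3,\\ x^5&=x^4-\mu_1D_1x^4,& t=x^6&=P_Cx^5.\end{aligned}\tag{1.2}$$
An *$N$-sweep method* is a deterministic procedure that knows $x_0$ and the numerical parameters. It makes at most $N$ sweeps and $N$ evaluations of $S$, at points of its choice, and then outputs a point $x$. Its memory and other computations are unrestricted. The first $N$ iterations of (1.1) with $K\equiv x_0$ form such a method, as do its inertial and extrapolated variants. We measure the output by
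$$\operatorname{res}(x)=\|z-x\|+\|t-z\|+\|St-t\|.$$
The middle term is the quantity in Theorem D without its vanishing viscosity term.

We say that the problem has *gradient data* if the following hold.

- $B_1,B_2$ are subdifferentials of proper lower semicontinuous convex functions.
- $D_1,D_2,I-S$ are gradients of convex functions on all of $H_1$, with Lipschitz constants $1/\eta_1$, $1/\eta_2$, $2/(1-k)$.

Halpern's iteration gives the fixed point residual $O(1/N)$ for a nonexpansive mapping [5, 6], and this is optimal for that class [7]. For a composition of averaged mappings with a common fixed point, it yields $O(N^{-1/2})$ for the individual residuals. For plain cyclic projections onto subspaces, Reich and Zalas [8] proved that the distances to the subspaces are $o(N^{-1/2})$ and that this exponent is sharp; see also [9]. Polynomial acceleration of alternating projections is studied in [10]. Tam's form [11] of the Gearhart–Koshy acceleration uses the intermediate points of a sweep. Nesterov's method [12] gives distances $O(1/N)$, but it evaluates each projection at a freely chosen point. We know of no earlier determination of the optimal rate when the intermediate points are visible but the order is fixed.

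We prove that for gradient data the optimal order of $\operatorname{res}(x)$ is $(\log N)^3/N$. The lower bound follows Nemirovsky's reduction to polynomial approximation [13]. Its new ingredient is a family of sweeps whose successive increments grow by logarithmic factors. The upper bound uses Zames–Falb multipliers [14, 15], as in the analysis of algorithms in [16] and with exponential weights as in [17]. It ends with increasing regularization, an idea from [18, 19]. Its new ingredient is to pass each increment of the sweep through a different filter.

## 2. Preliminaries

We work with a general sweep in a real Hilbert space $H$. Fix $m\ge3$ and numbers
$$0<\ell_0<1,\qquad 0<\ell_j<2\quad(1\le j\le m),\qquad \ell_{m+1}=1.\tag{2.1}$$
Let $g_0,\dots,g_{m+1}$ be convex functions on $H$ with $\ell_j$-Lipschitz gradients. The mappings $T_j=I-\nabla g_j$ are nonexpansive. Put $x^0=x$ and
$$x^{j+1}=T_jx^j,\quad d_j(x)=x^j-x^{j+1}\quad(0\le j\le m),\qquad d_{m+1}(x)=\nabla g_{m+1}(x^1).$$
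In this setting a sweep returns all the vectors $d_j(x)$. Set $F=\sum_{j=0}^{m+1}d_j$, a $3$-Lipschitz mapping. The last term will carry $S$. If $g_{m+1}=0$, then $F=I-T_m\cdots T_0$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ and the $\ell_j$, and on $k$ when $S$ is involved. Define a matrix $M$ by
$$(Md)_j=\frac{d_j}{\ell_j}+\sum_{i<j}d_i\quad(0\le j\le m),\qquad (Md)_{m+1}=d_{m+1}+d_0.$$

**Lemma 2.1.** [20, Theorem 18.15] *If $g$ is convex and $\nabla g$ is $\ell$-Lipschitz on $H$, then*
$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\frac1{2\ell}\|\nabla g(y')-\nabla g(y)\|^2\qquad(y,y'\in H).$$

**Lemma 2.2.** [21, Theorem 6.2] *Suppose that $\varphi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Then*
$$\varphi(v)=\alpha+\beta v+\int_{(0,\infty)}\frac v{v+r}\,d\nu(r)$$
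*with $\alpha,\beta\ge0$ and a positive measure $\nu$.*

Such a $\varphi$ is called a complete Bernstein function.

**Lemma 2.3.** *There are $\eta\in(0,1)$ and $c_0>0$ with the following property. If nonzero complex numbers $p_0,\dots,p_{m+1}$ satisfy $|\arg p_j|\le\eta$ and $|p_{j+1}|\le(1+\eta)|p_j|$, then*
$$\operatorname{Re}\sum_jp_j\bar d_j(Md)_j\ge c_0\sum_j|p_j||d_j|^2\qquad(d\in\mathbb C^{m+2}).$$
*If $d_0=0$, no condition on $p_0$ is needed.*

*Proof.* First let the $p_j$ be positive and nonincreasing. Put $s_j=d_0+\dots+d_j$ and $s_{-1}=0$. Then
$$\operatorname{Re}\bar d_j(Md)_j=(\ell_j^{-1}-\tfrac12)|d_j|^2+\tfrac12(|s_j|^2-|s_{j-1}|^2)\qquad(j\le m),$$
$$\operatorname{Re}\bar d_{m+1}(Md)_{m+1}\ge\tfrac12|d_{m+1}|^2-\tfrac12|d_0|^2.$$
Summation by parts and (2.1) prove this case.

In general, replace $p_j$ by the nonincreasing weights $(1+\eta)^{-j}|p_j|$. Since $M$ is lower triangular, this changes the form by $O(\eta)\sum|p_j||d_j|^2$, so a small $\eta$ suffices. If $d_0=0$, take $p_0=p_1$. ∎

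Note that $x-(Md(x))_j$ equals the point at which $\nabla g_j$ is evaluated, minus $d_j(x)/\ell_j$. So Lemma 2.1, together with Lemma 2.3 for $p_j=1$, gives
$$\langle Fx-Fx',x-x'\rangle\ge c_0\sum_j\|d_j(x)-d_j(x')\|^2.\tag{2.2}$$
In particular $F$ is maximal monotone.

For $0<\delta<1$ put
$$v=1-(1-\delta)\zeta,\qquad \varrho=1+\delta/3.\tag{2.3}$$
We call $Z(\zeta)=\sum_{l\ge0}Z[l]\zeta^l$ *admissible* if it is a complete Bernstein function of $v$. For any power series we write $(Z*w)_n=\sum_{l\ge0}Z[l]w_{n-l}$.

The next lemma is an inequality of Zames–Falb type. The use of monotone coefficients in its proof parallels Vigon's factorization of Lévy exponents [22].

**Lemma 2.4.** *Let $W,Z$ be admissible, $\hat x\in H$, and $(x_n)_{-\infty<n\le N}$ bounded. Put $d_{j,n}=d_j(x_n)-d_j(\hat x)$ and $w_{j,n}=x_n-\hat x-(Md_{\cdot,n})_j$. Then, for each $j$,*
$$\sum_{n\le N}\varrho^{2n}\langle(W*d_j)_n,(Z*w_j)_n\rangle\ge0.$$

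*Proof.* Suppress $j$. Let $y_n,\hat y$ be the points at which $\nabla g$ is evaluated, and put
$$\phi_n=g(y_n)-g(\hat y)-\langle\nabla g(\hat y),y_n-\hat y\rangle-\frac{\|d_n\|^2}{2\ell},\qquad \psi_n=\langle d_n,w_n\rangle-\phi_n.$$
Lemma 2.1, for the pairs $(\hat y,y_n)$, $(y_n,\hat y)$ and $(y_a,y_b)$, gives $\phi_n\ge0$, $\psi_n\ge0$ and $\langle d_a,w_b\rangle\le\psi_a+\phi_b$. The last is an equality when $a=b$.

We have $v/(v+r)=1-r/(1+r-(1-\delta)\zeta)$. By Lemma 2.2, the numbers $-Z[l]$, $l\ge1$, are therefore nonnegative and nonincreasing. Also $Z(1)\ge Z(\varrho^2)\ge0$, since $(1-\delta)\varrho^2<1$. The same holds for $W$.

The sum in the lemma equals the absolutely convergent series $\sum_{a,b\le N}\Theta_{ab}\langle d_a,w_b\rangle$, where
$$\Theta_{ab}=\sum_{n=\max(a,b)}^N\varrho^{2n}W[n-a]Z[n-b].$$
For $a>b$, monotonicity of the coefficients gives $\Theta_{ab}\le\varrho^{2a}Z[a-b]W(\varrho^2)\le0$. The case $a<b$ is symmetric. The row sums satisfy $\sum_b\Theta_{ab}\ge Z(1)\varrho^{2a}W(\varrho^2)\ge0$, and the column sums are nonnegative in the same way. Hence the series is at least $\sum\Theta_{ab}(\psi_a+\phi_b)\ge0$. ∎

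## 3. Main Results

**Theorem 3.1.** *Fix $\xi L\in(0,1)$, $\mu_i/\eta_i\in(0,2)$ and $k\in[0,1)$. There are $c,c'>0$, depending only on these numbers, such that the following hold for all $N\ge2$.*

*(i) Let $H_1$ be infinite dimensional. For every $x_0\in H_1$, $R>0$ and $N$-sweep method, there are gradient data with $x_0\in C$ and $\operatorname{dist}(x_0,\Omega)\le R$ for which the output satisfies*
$$\operatorname{res}(x)\ge\|t-z\|\ge cR\,\frac{(\log N)^3}N.$$
*One can take $S=I$, $B_2=0$ and $D_1,D_2$ affine.*

*(ii) There is an $N$-sweep method whose output satisfies, for all gradient data and every $x^*\in\Omega$,*
$$\|x-x^*\|\le2\|x_0-x^*\|,\qquad \operatorname{res}(x)\le c'\|x_0-x^*\|\frac{(\log N)^3}N.$$

We prove this together with its counterpart for the sweeps of Section 2.

**Theorem 3.2.** *Let $m\ge3$, $N\ge2$, and assume (2.1).*

*(i) Let $H$ be infinite dimensional and $\ell_1\ge1$. For every $x_0$, $R>0$ and deterministic method using $N$ sweeps, each of the inequalities*
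$$\|Fx\|\gtrsim R\,\frac{(\log N)^{2m-4}}{N^2},\qquad \|d_m(x)\|\gtrsim R\,\frac{(\log N)^{m-2}}N$$
*holds for the output $x$ on some instance. In these instances $g_0=g_{m+1}=0$, and the $T_j$ are affine with a common fixed point at distance $R$ from $x_0$. Every $T_j$ with $\ell_j=1$ is a metric projection.*

*(ii) There is a deterministic method using $N$ sweeps such that, for every zero $x^*$ of $F$ and $R=\|x_0-x^*\|$, its output satisfies $\|x-x^*\|\le2R$ and*
$$\|Fx\|\lesssim R\,\frac{(\log N)^{2m-4}}{N^2},\qquad \max_j\|d_j(x)-d_j(x^*)\|\lesssim R\,\frac{(\log N)^{m-2}}N.$$

*Proof of Theorems 3.1 and 3.2.* Steps 1–4 give the lower bounds, and Steps 5–8 the upper bounds.

**Step 1.** We prove a Markov inequality with logarithmic factors.

Let $\varepsilon>0$ be a small constant, fixed in Step 2. For complex $\zeta,\tau$ with $0<|\zeta|\le1$ and $|\tau|\le2$, put
$$\psi=40m+\tau-\operatorname{Log}(1-\zeta),\qquad a_j(\zeta,\tau)=-\varepsilon^{j-1}\frac{(1-\zeta)^2}\zeta\,\psi^{2j-4}\quad(2\le j\le m),$$
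with $a_j(1,\tau)=0$. Write $a=(a_2,\dots,a_m)$ and consider the compact set
$$\mathcal K=\{a(\zeta,\tau):|\zeta|=1,\ |\tau|\le2\}.$$

Let $P$ be a complex polynomial in $a$ of total degree at most $n$, where $n\ge1$. The function $\zeta^nP(a(\zeta,\tau))$ is holomorphic in the unit disc and continuous on its closure. Hence
$$|P(a(\zeta,\tau))|\le|\zeta|^{-n}\max_{\mathcal K}|P|.$$

Let $|\alpha|=(2n)^{-2}$. The roots of $-(1-\zeta)^2/\zeta=\alpha$ have product $1$, so one of them has $|\zeta|\le1$. It satisfies $|1-\zeta|=|\zeta|^{1/2}/(2n)$. Thus $|\zeta|\ge1-1/(2n)$ and $|\zeta|^{-n}\le2$. The number
$$\tau=\log(2n)+\operatorname{Log}(1-\zeta)=\tfrac12\log|\zeta|+i\arg(1-\zeta)$$
has modulus at most $2$. For this choice, $a(\zeta,\tau)=\alpha\theta$, where
$$\theta_j=\varepsilon^{j-1}(40m+\log 2n)^{2j-4}$$
does not depend on $\alpha$. Cauchy's estimate for $\alpha\mapsto P(\alpha\theta)$ gives
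$$\Big|\sum_j\theta_j\,\partial_jP(0)\Big|\le8n^2\max_{\mathcal K}|P|.$$

Let $\mathcal Q_n$ be the set of polynomials $q$ of degree at most $n$ with $q(0)=1$. Taking $P=(\sum_ja_j)q$ and $P=a_mq^2$, we obtain, for all $q\in\mathcal Q_N$,
$$\max_{\mathcal K}\Big|\sum_ja_j\Big||q|\gtrsim\frac{(\log N)^{2m-4}}{N^2},\qquad \max_{\mathcal K}|a_m||q|^2\gtrsim\frac{(\log N)^{2m-4}}{N^2}.\tag{3.1}$$

**Step 2.** We realize each $a\in\mathcal K$ by a sweep in $\mathbb C^m$.

Let $e_1,\dots,e_m$ be the standard basis, with the inner product linear in its first argument. Put $h_1=1$ and $h_j=1-a_2-\dots-a_j$. We construct orthogonal projections $\Pi_2,\dots,\Pi_m$ such that the vectors $u_1=e_1$ and $u_j=(I-\ell_j\Pi_j)u_{j-1}$ satisfy, for $j\ge2$,
$$u_j=h_je_1+b_j,\quad b_j\in\operatorname{span}(e_2,\dots,e_j),\quad \|b_j\|^2\ge\|b_j-b_{j-1}\|^2\ge\tfrac12\ell_j|a_j|.\tag{3.2}$$
Here $b_1=0$. If $a=0$, take $\Pi_j=0$.

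Otherwise $|\zeta|=1$, $\zeta\ne1$, and $-(1-\zeta)^2/\zeta=|1-\zeta|^2>0$. Since $\operatorname{Re}\psi\ge39m$ and $|\operatorname{Im}\psi|\le4$, we have $|\arg a_j|\le14m/|\psi|$. The function $|1-\zeta|^2|\psi|^{2m}$ is bounded. So for small $\varepsilon$,
$$\sum_j|a_j|\le\min\Big\{\frac1{2|\psi|},\ \frac14\min_i\ell_i\Big\}.$$
It follows that $c_j=a_j\bar h_{j-1}$ satisfies $|\arg c_j|\le15m/|\psi|<1/2$ and
$$|\operatorname{Im}c_j|\le\frac{16m|a_j|}{|\psi|},\qquad \ell_j\operatorname{Re}c_j-|a_j|^2\ge\tfrac12\ell_j|a_j|.$$

Define $b_j=b_{j-1}-n_j$, where
$$n_j=-i(\operatorname{Im}c_j)\frac{b_{j-1}}{\|b_{j-1}\|^2}+r_je_j.$$
For $j=2$ the first term is omitted, as $c_2$ is real. For $j\ge3$ we have $|a_j|=\varepsilon|\psi|^2|a_{j-1}|$. By induction, the squared norm of the first term is then at most
$$\frac{2(16m)^2\varepsilon|a_j|}{\ell_{j-1}}\le\tfrac12\ell_j|a_j|$$
for small $\varepsilon$. Hence we can choose $r_j\ge0$ so that $\|n_j\|^2=\ell_j\operatorname{Re}c_j-|a_j|^2$.

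Since $\operatorname{Re}\langle n_j,b_{j-1}\rangle=0$, we have $\|b_j\|\ge\|n_j\|$. The vector $d=a_je_1+n_j$ satisfies
$$\langle d,u_{j-1}\rangle=\operatorname{Re}c_j=\|d\|^2/\ell_j.$$
Let $\Pi_j$ be the projection onto $\mathbb Cd$. Then $\ell_j\Pi_ju_{j-1}=d$, which proves (3.2).

**Step 3.** We prove Theorem 3.2(i).

Let $w$ be either $|\sum a_j|^2$ or $|a_m|$. The probability measures on $\mathcal K$ form a weak* compact convex set. The integral $\int w|q|^2d\nu$ is continuous and linear in $\nu$, and continuous and convex in $q$. By the minimax theorem [23], some probability measure $\nu$ satisfies
$$\inf_{q\in\mathcal Q_N}\int w|q|^2d\nu=\inf_{q\in\mathcal Q_N}\max_{\mathcal K}w|q|^2.\tag{3.3}$$
Only finitely many moments are involved. By Carathéodory's theorem we may assume that $\nu$ has finitely many atoms, with masses $\nu_i$.

Let $X$ be the direct sum of the spaces of Step 2 over these atoms, regarded as a real Hilbert space. Let $\Pi_j$ now denote the direct sums of the projections. Put $X_1=\bigoplus\mathbb Ce_1$ and $x^*=(\sqrt{\nu_i}\,e_1)_i$, so that $\|x^*\|=1$. Define
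$$T_0=I,\qquad T_1=P_{X_1},\qquad T_jx=x-\ell_j\Pi_j(x-x^*)\quad(2\le j\le m).$$
These mappings have the required form, since $\ell_1\ge1$, and they all fix $x^*$. By translating and scaling the example, it suffices to treat $x_0=0$ and $R=1$.

Polynomials in $a$ act diagonally on $X_1$. Consider the increasing subspaces
$$E_n=\{(1-q(a))x^*:q\in\mathcal Q_n\}\oplus X_1^\perp.$$
If $x\in E_n$, then $T_1x-x^*=-q(a)x^*$ for some $q\in\mathcal Q_n$. By (3.2), the $X_1$-component of $T_j\cdots T_1x$ is $(1-h_jq)(a)x^*$, and $h_jq\in\mathcal Q_{n+1}$. Thus a sweep from $E_n$ stays in $E_{n+1}$. Moreover, (3.2) gives
$$\begin{gathered}\|Fx\|^2\ge\int\Big|\sum_ja_j\Big|^2|q|^2d\nu,\\ \min\{\|d_m(x)\|^2,\ \|x^{m+1}-x^2\|^2\}\ge\frac{\ell_m}2\int|a_m||q|^2d\nu.\end{gathered}\tag{3.4}$$
By (3.1) and (3.3), the lower bound corresponding to $w$ holds at every point of $E_N$.

Now take any deterministic method, with queries $x_1,\dots,x_N$ and output $x_{N+1}$. We construct a real linear isometry $U:X\to H$ while running it. Choose $U$ on $E_0$ arbitrarily.

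When $x_n$ is produced, $U$ is known on $E_{n-1}$. We require all later choices to map $E_{n-1}^\perp$ orthogonally to $x_n$, which is possible in infinite dimension. Then $U^*x_n$ is determined and lies in $E_{n-1}$. If $n\le N$, extend $U$ to $E_n$. Answer with $x_n^1=x_n$ and the images under $U$ of the remaining points of the sweep from $U^*x_n$. After the output, extend $U$ to $X$.

These are the true answers for the instance on $H$ with $T_0=I$, $T_1=P_{UX_1}$ and potentials $g_j\circ U^*$, $2\le j\le m$. Its residuals at $x_{N+1}$ are at least those of the original instance at $U^*x_{N+1}\in E_N$. This proves Theorem 3.2(i).

**Step 4.** We prove Theorem 3.1(i), where both projections must use the same set $C$.

Use Step 3 with
$$m=5,\quad w=|a_5|,\quad \ell_1=\ell_3=\ell_5=1,\quad \ell_2=\mu_2/\eta_2,\quad\ell_4=\mu_1/\eta_1.$$
Then $T_3,T_5$ are projections onto affine subspaces $V_3,V_5$ through $x^*$. In $X\times\mathbb R$ define
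$$C=\{(x,r):\operatorname{dist}(x,V_3)\le1-r,\ \operatorname{dist}(x,V_5)\le1+r\},$$
$$\mu_2D_2(x,r)=(\ell_2\Pi_2(x-x^*),-4),\qquad \mu_1D_1(x,r)=(\ell_4\Pi_4(x-x^*),4).$$
Let $B_1$ be the normal cone operator of $C_0=\{x\in X_1:\|x\|\le1\}\times\{-1\}$, and let $B_2=0$, $S=I$. These are gradient data, and $0\in C$.

If $\|x-x^*\|\le2$, then
$$P_C(x,3)=(T_3x,1),\qquad P_C(x,-3)=(T_5x,-1).$$
Indeed, $(T_3x,1)\in C$ because $\|T_3x-x^*\|\le2$. For $(x',r')\in C$ we have
$$\langle x-T_3x,x'-T_3x\rangle+2(r'-1)\le2\operatorname{dist}(x',V_3)-2(1-r')\le0.$$
The second identity is symmetric.

A sweep from $(x,r)$ has $z=(y,-1)$, where $y$ is a positive multiple of $P_{X_1}x$ and $\|y-x^*\|\le2$. The $T_j$ do not increase the distance to $x^*$. So the next four points are
$$(T_2y,3),\quad(T_3T_2y,1),\quad(T_4T_3T_2y,-3),\quad t=(T_5T_4T_3T_2y,-1).$$
In particular $(x^*,-1)\in\Omega$, and this point has norm $\sqrt2$. A sweep from $E_n\times\mathbb R$ stays in $E_{n+1}\times\mathbb R$. By (3.4) at $y$, we have $\|t-z\|\gtrsim(\log N)^3/N$ on $E_N\times\mathbb R$.

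Construct $U$ as in Step 3 for these subspaces, and use the sets $UC_0$, $UC$ and the mappings $UD_iU^*$ in $H_1$. Since $B_2=0$, the operator $A$ plays no role. Translation and scaling complete the proof of Theorem 3.1(i).

**Step 5.** We construct the filters for the upper bound. The auxiliary notation of Steps 1–4 is not used again.

Take $\eta,c_0$ from Lemma 2.3 and put $h=c_0/(6(m+4))$. We shall fix a small $\kappa>0$, then a large $b$, and then allow all sufficiently small $\delta$. With $v$ as in (2.3) and principal powers, define
$$\Lambda=\log\frac1\delta,\qquad s=v^\kappa,\qquad Y=\frac{(1+b\Lambda)s}{s+b\Lambda\delta^\kappa},\qquad\omega=(1+b\Lambda)^{2m-4},$$
$$W_j=Y^{2(m-j)}\quad(2\le j\le m),\qquad W_1=W_2,\qquad W_{m+1}=1,\qquad W_0=\frac{1+s^2W_1}{1+\delta^{2\kappa}},$$
$$Z=\Big(\frac{s+b\delta^\kappa}{s+1/b}\Big)^{(1-1/\Lambda)/\kappa},\qquad \Phi=\frac h\omega\cdot\frac{(1-v)(v^{-1}+v^{-1/2})}Z.$$
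We require from the start that
$$8m\kappa\le\eta,\qquad(3/2)^{2\kappa}\le1+\eta,\qquad b\ge20/\eta,\qquad\Lambda\ge2,\qquad b^2\Lambda\delta^\kappa\le1.$$

For $v$ in the upper half-plane, both $Y$ and the base of $Z$ have argument in $[0,\kappa\arg v]$. Hence $Z$ and all $W_j$ are admissible. As functions of $\zeta$, these filters, their reciprocals and $\Phi$ are holomorphic for $|\zeta|<1/(1-\delta)$ and have real coefficients. Also $W_j(1)=1$ and $\Phi(0)=0$. Since $\delta^{1-1/\Lambda}=e\delta$, we have $Z(1)\asymp\delta$, so
$$\sigma:=1/\Phi(1)\asymp\omega\delta^2\asymp\delta^2\Lambda^{2m-4}.\tag{3.5}$$

For $|\zeta|=\varrho$ and $d\in\mathbb C^{m+2}$, put
$$p_j=Z\overline{W_j},\qquad f=\sum_jW_jd_j,\qquad Q=\operatorname{Re}\sum_jp_j\bar d_j(Md)_j.$$
We claim that the constants can be chosen so that
$$Q+\operatorname{Re}(Z\Phi)|f|^2\ge\frac h\omega\operatorname{Re}(1/v)\,|f|^2.\tag{3.6}$$

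*Estimates on the circle.* Here $\operatorname{Re}v\ge2\delta/3$ and $|v|\le2$. Set
$$\chi=\frac1{b\Lambda}+\frac{\delta^\kappa}{|s|}+|s|,\qquad\vartheta=\min\{1,b\chi\}.$$
From $1/Y=(1+b\Lambda\delta^\kappa/s)/(1+b\Lambda)$ we get $|Y|^{-1}\le\chi$ and $|Y|^{-2}\le1+\eta$. Moreover,
$$(1+b\Lambda)|s|/2\le|Y|\le1+b\Lambda,\qquad |W_0|\ge\frac{|s|^2|W_1|}{1+\delta^{2\kappa}}.$$
The modulus of the base of $Z$ lies between $\delta^\kappa$ and $\min\{1,b|s|+b^2\delta^\kappa\}$. Therefore
$$\delta\le|Z|\le\vartheta,\qquad\sum_j|W_j|\le(m+4)\omega,\qquad \underline w:=\min\{|W_0|,|W_1|\}\ge4^{-m}\omega(|v|/2)^{1/4}.\tag{3.7}$$

To bound $\arg Z$, assume by symmetry that $\alpha=\arg s\ge0$. For $r>0$, the angle $\theta=\arg(s+r)$ satisfies $r\sin\theta=|s|\sin(\alpha-\theta)$. Hence
$$\theta\le\frac\alpha{1+r/(2|s|)},\qquad\alpha-\theta\le\frac\alpha{1+|s|/(2r)}.$$
Use the first bound with $r=b\delta^\kappa$ and the second with $r=1/b$. Each bounds the argument of the base of $Z$. Together with $1-1/\Lambda\le(1+1/\Lambda)^{-1}$, they give
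$$|\arg Z|\le\frac{\pi/2}{1+b\chi/6}.$$
The arguments of $Z$ and $W_j$ have the same sign, and $|\arg W_j|\le m\pi\kappa\le\eta$. Thus
$$\operatorname{Re}p_j\ge\vartheta|p_j|/7,\qquad\text{and}\qquad|\arg p_j|\le\eta\ \text{ if }\ b\chi\ge10/\eta.\tag{3.8}$$

*A bound valid on the whole circle.* Put $r_j=|W_j|^{1/2}d_j$, and let $d^\circ$ be $d$ with $d_0$ replaced by $0$. Then $Q=\operatorname{Re}(Z\bar fd_0)+Q'$, where
$$Q'=(\ell_0^{-1}-1)(\operatorname{Re}p_0)|d_0|^2+\operatorname{Re}\sum_{j\ge1}p_j\bar d_j(Md^\circ)_j.$$
The positive constants $c_1,c_2,c_3$ below do not depend on $\kappa,b,\delta$.

If $b\chi\ge10/\eta$, then (3.8) and Lemma 2.3 give $Q'\ge c_1|Z|\|r\|^2$.

Suppose instead that $b\chi<10/\eta$, so that $\chi\le10\vartheta/(\eta b)\le1$. The terms of $Q'$ with $j=1,2$ add up to
$$\operatorname{Re}\Big(p_1\Big[\sum_{j=1}^2(\ell_j^{-1}-\tfrac12)|d_j|^2+\tfrac12|d_1+d_2|^2+i\operatorname{Im}\big(\bar d_2(d_1+d_2)\big)\Big]\Big).$$
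Every other off-diagonal term of $Q'$ has modulus at most $\chi|Z|\|r\|^2$. For $j\notin\{1,2\}$ we have $|W_j|\le2\chi^2|W_1|$. So the identity $W_1(d_1+d_2)=f-\sum_{j\ne1,2}W_jd_j$ gives
$$|r_1+r_2|\le|f|/|W_1|^{1/2}+2m\chi\|r\|.$$
Using (3.8) for the diagonal terms, and decreasing $c_1$ if necessary, we obtain
$$Q'\ge|Z|\big((c_1\vartheta-c_2\chi)\|r\|^2-\|r\||f|/|W_1|^{1/2}\big).$$

Take $b\ge20c_2/(\eta c_1)$. In both cases, completing the square and using (3.7) gives
$$Q\ge|Z|\Big(\frac{c_1\vartheta}2\|r\|^2-\frac{2\|r\||f|}{\underline w^{1/2}}\Big)\ge-\frac{c_3}\omega|v|^{-1/4}|f|^2.\tag{3.9}$$

*Choice of the constants.* Since $Z\Phi=(h/\omega)(v^{-1}+v^{-1/2}-1-v^{1/2})$,
$$\operatorname{Re}(Z\Phi)\ge\frac h\omega\Big(\operatorname{Re}(1/v)+\tfrac12|v|^{-1/2}-3\Big).\tag{3.10}$$
Choose $v_0\in(0,1)$ such that $h(\frac12r^{-1/2}-3)\ge c_3r^{-1/4}$ for $0<r\le v_0$. Then (3.9) and (3.10) prove (3.6) where $|v|\le v_0$.

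Now fix $\kappa$ so that also $v_0^{-2\kappa}<1+\eta$. Then fix $b$ so that also $(1+2/b)^{1/\kappa}\le2$. Where $|v|\ge v_0$ we have $|s|\ge1/2$, hence $|Z|\ge1/2$ and $b\chi\ge10/\eta$. For small $\delta$ we also have $|W_1|\le(1+\eta)|W_0|$ there. So Lemma 2.3 applies to $Q$ itself, and (3.7) gives
$$Q\ge\frac{c_0}2\|r\|^2\ge\frac{c_0|f|^2}{2(m+4)\omega}=\frac{3h}\omega|f|^2.$$
With (3.10), this proves (3.6) for all $\delta\le\delta_0$, where $\delta_0>0$ is a constant.

**Step 6.** We compute resolvents of $F$.

For $y\in H$, let $\hat x=J_\sigma y$ be the solution of $F\hat x+\sigma(\hat x-y)=0$. Given a starting point $p$, put $q=Fp+\sigma(p-y)$. We show that, for $0<\varepsilon\le1/2$, $O(\delta^{-1}\log(1/\varepsilon))$ sweeps produce a point $\tilde x$ with
$$\|\tilde x-J_\sigma y\|\le\varepsilon\|q\|/\sigma.\tag{3.11}$$

Put $x_n=p$ for $n\le0$, and for $n\ge0$ compute
$$\begin{aligned}u_n&=q+\sum_j\sum_{l=0}^nW_j[l]\big(d_j(x_{n-l})-d_j(p)\big),\\ x_{n+1}&=p-\sum_{l=1}^{n+1}\Phi[l]u_{n+1-l}.\end{aligned}\tag{3.12}$$
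Each iteration uses one sweep. Set $e_n=x_n-\hat x$, take $d_{j,n}$ as in Lemma 2.4, and put $f=\sum_jW_j*d_j$. Let $\rho_n=q$ for $n<0$ and $\rho_n=0$ otherwise.

Extend $u$ by zero to $n<0$. Since $W_j(1)=1$ and $q=Fp-F\hat x+\sigma e_0$, we have $u_n=f_n+\sigma e_0-\rho_n$ for all $n$. As $\sigma\Phi(1)=1$, it follows that
$$e=-\Phi*(f-\rho).\tag{3.13}$$

Fix a horizon $N'$. Replace each sequence $W_j*d_j$ by zero for $n>N'$. Redefine $d_j$, $f$ and $e$ accordingly, using $1/W_j$ and (3.13). All filters are causal, so nothing changes for $n\le N'$. The resulting sequences are square summable with weights $\varrho^{2n}$.

Sum Lemma 2.4 over $j$, substitute (3.13), and apply Parseval's identity to the transforms $\hat f=\sum f_n\zeta^n$ on $|\zeta|=\varrho$. Using (3.6) in each coordinate of the complexification of $H$, we get
$$\frac h\omega\int\operatorname{Re}(1/v)\|\hat f\|^2\le\int|Z\Phi|\,\|\hat f\|\|\hat\rho\|\le\frac{3h}\omega\int\frac{\|\hat f\|\|\hat\rho\|}{|v|}.$$
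Since $\operatorname{Re}(1/v)\ge2\delta/(3|v|^2)$, this gives $\|\hat f/v\|_{L^2}\lesssim\|\hat\rho\|_{L^2}/\delta$. The same bound holds for $\hat\rho/v$.

By (3.5) and (3.7), $|\Phi|\lesssim\delta/(\sigma|v|)$. Also $\|\hat\rho\|_{L^2}^2=\|q\|^2/(\varrho^2-1)$. Hence (3.13) yields, uniformly in $N'$,
$$\sum_{n\le N'}\varrho^{2n}\|x_n-\hat x\|^2\lesssim\frac{\|q\|^2}{\delta\sigma^2}.$$
For $n\ge1/\delta$, the mean of $x_{n+1},\dots,x_{2n}$ is therefore within $O(\varrho^{-n}\|q\|/\sigma)$ of $\hat x$. This proves (3.11).

**Step 7.** We prove Theorem 3.2(ii). From here on $x_0$ is again the given starting point.

Let $\sigma_i$ be the number (3.5) for $\delta=2^{-i}\delta_0$, and write $J_i=J_{\sigma_i}$. Since $\sigma_i\asymp4^{-i}(i+1)^{2m-4}$,
$$\sigma_{n-1}\lesssim\sigma_i\lesssim4^{n-i}\sigma_n\qquad(n\ge1,\ 0\le i\le n).\tag{3.14}$$
We construct points $p_0=x_0,p_1,p_2,\dots$ such that, for a constant $c_4$,
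$$\|p_n-x^*\|\le2R,\qquad\|Fp_n\|\le c_4\sigma_nR.\tag{3.15}$$
For $n=0$ this holds if $c_4\ge3/\sigma_0$.

In round $n\ge1$, put $y_{n+1}=x_0$. For $i=n,n-1,\dots,0$, let $y_i$ be the approximation of $\hat y_i=J_iy_{i+1}$ given by Step 6 with accuracy $\varepsilon_08^{i-n}$. Every one of these computations starts from the same point $p_{n-1}$. Set $p_n=y_0$.

As long as $\|y_{i+1}-x^*\|\le2R$, (3.11) and (3.14) give
$$\|y_i-\hat y_i\|\le\varepsilon_08^{i-n}(c_4\sigma_{n-1}/\sigma_i+4)R\le\tfrac12\,8^{i-n}R,$$
provided $\varepsilon_0$ is small in terms of $c_4$. The resolvents are nonexpansive and fix $x^*$, and these errors add up to less than $R$. So $\|y_i-x^*\|\le2R$ throughout.

The mapping $FJ_i=\sigma_i(I-J_i)$ is $\sigma_i$-Lipschitz and satisfies $\|FJ_ix\|\le\|Fx\|$ [20, Chapter 23]. Thus $\|F\hat y_n\|\le\sigma_nR$ and
$$\|F\hat y_i\|\le\|F\hat y_{i+1}\|+\sigma_i\|y_{i+1}-\hat y_{i+1}\|\qquad(i<n).$$
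By (3.14),
$$\|Fp_n\|\le\sigma_nR+\sum_{i<n}\sigma_i8^{i+1-n}R+3\cdot8^{-n}R\lesssim\sigma_nR.$$
The last constant does not depend on $c_4$ or $\varepsilon_0$. So we may fix $c_4$ and then $\varepsilon_0$, and (3.15) follows. Neither choice uses $R$ or $x^*$.

Round $n$ takes $O(\sum_{i\le n}2^i(n-i+1))=O(2^n)$ sweeps. Output the last $p_n$ completed within the budget. Then $2^n\asymp N$, and (3.15) gives the bound on $\|Fx\|$. The bound on the increments follows from (2.2).

**Step 8.** We prove Theorem 3.1(ii).

If $B$ is a subdifferential, then $I-J^B_\lambda$ is the $1$-Lipschitz gradient of a convex function, namely a Moreau envelope [20, Proposition 12.30]. Hence (1.2) is a sweep of Section 2 with
$$m=5,\qquad(\ell_0,\dots,\ell_5)=(\xi L,\ 1,\ \mu_2/\eta_2,\ 1,\ \mu_1/\eta_1,\ 1).$$
Take $\nabla g_6=\frac{1-k}2(I-S)$, which costs one evaluation of $S$ per sweep.

At $x^*\in\Omega$ we have $d_0=d_1=d_6=0$ and $d_2+d_3+d_4+d_5=0$. In particular $Fx^*=0$. By Theorem 3.2(ii), each of
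$$\|x-x^1\|,\quad\|x^1-z\|,\quad\|z-t\|,\quad\|x^1-Sx^1\|$$
is $O(R(\log N)^3/N)$. Since $I-S$ is Lipschitz, so is $\|t-St\|$. ∎

## 4. Consequences

The optimal rate is compatible with the strong convergence in Theorem D.

**Corollary 4.1.** *Let the problem have gradient data, and suppose that the sequence $\{x_n\}$ of (1.1) converges strongly to $\bar x\in\Omega$. Let $\tilde x_n$ be the output of the method of Theorem 3.1(ii), started at $x_n$ with $n$ further sweeps. Then $\tilde x_n\to\bar x$ strongly and*
$$\operatorname{res}(\tilde x_n)=o\big((\log n)^3/n\big).$$

*Proof.* Apply Theorem 3.1(ii) with $x^*=\bar x$ and use $\|x_n-\bar x\|\to0$. ∎

**Corollary 4.2.** *Fix $m\ge3$, and let $C_1,\dots,C_m$ be nonempty closed convex sets in an infinite dimensional Hilbert space. Consider deterministic methods that make $N\ge2$ queries, where a query at $x$ returns $P_{C_j}\cdots P_{C_1}x$ for all $j$. The following orders hold with constants depending only on $m$.*

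*(i) Over instances with a common point within distance $R$ of $x_0$, the optimal worst-case value of $\max_j\operatorname{dist}(x,C_j)$ has order $R(\log N)^{m-2}/N$.*

*(ii) Over instances in which $P_{C_m}\cdots P_{C_1}$ has a fixed point within distance $R$ of $x_0$, the optimal worst-case value of $\|x-P_{C_m}\cdots P_{C_1}x\|$ has order $R(\log N)^{2m-4}/N^2$.*

*Proof.* Apply Theorem 3.2 with $g_0=g_{m+1}=0$, $\ell_0=1/2$, and $g_j=\frac12\operatorname{dist}(\cdot,C_j)^2$, $\ell_j=1$ for $1\le j\le m$. For (i), use also
$$\operatorname{dist}(x,C_j)\le\sum_{i\le j}\|d_i(x)\|,\qquad\|d_j(x)\|\le\operatorname{dist}(x,C_j)+\sum_{i<j}\|d_i(x)\|.\qquad∎$$

**Remark 4.3.** In case (i), separate access to the projections lets one apply Nesterov's method [12] to $\sum_jg_j$. This gives $\max_j\operatorname{dist}(x,C_j)=O(R/N)$. Relative to this rate, the fixed order costs one factor $\log N$ for each set after the second.

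**Remark 4.4.** The lower bounds concern deterministic methods, and their examples depend on $N$. The upper bounds require gradient data. We have not tried to make the constants in (3.12) practical.
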